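\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\cqfd}{\hfill$\Box$\medskip}
\newcommand{\pf}{\noindent{\bf Proof: }}
\newcommand{\poly}{\mathrm{poly}}

\title{Binarized-domains arc-consistency for TCSPs in time subquadratic in the range: an algorithm and an unconditional lower bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Isli introduced binarized-domains arc-consistency (bdArc-Consistency) for Temporal Constraint Satisfaction Problems (TCSPs), with a bound of $O(mR^3)$ operations for $m$ constraints and range $R$. The optimal generic arc-consistency algorithms give $O(mR^2)$. We give a deterministic algorithm that runs in time
\[
O\bigl(\min\{KR,\;K+mR^{3/2+o(1)}\}\bigr)
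\]
when the constraints consist of $K$ intervals in all, with integer endpoints. If the convex closure of the network bounds every variable on both sides, $R$ can be Isli's range, and the algorithm computes the largest bdArc-Consistent domains. For an arbitrary network with $n$ variables and endpoints of absolute value at most $W$, we take $R=n(W+1)$, and the algorithm either detects inconsistency or returns an equivalent bdArc-Consistent network.

With a bounded number of intervals per constraint, the time is $O(mR)$. We show, with no complexity assumption, that this is optimal up to a factor $R^{\varepsilon}$ for deterministic word RAM algorithms that decide whether arc-consistency empties a domain. Here $R$ bounds the lengths of the domains, and two intervals per constraint suffice. For bounded networks we also obtain an incremental algorithm, and path-consistency in time $O(K+n^3R^{3/2+o(1)})$, against the $O(n^3R^3)$ of Dechter, Meiri and Pearl.
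\end{abstract}

\section{Introduction}
A Temporal Constraint Satisfaction Problem, or TCSP \cite{DMP}, restricts differences of real variables to finite unions of intervals. Its consistency problem is NP-hard, so solvers rely on local consistency to prune the search. Even local consistency is expensive, because composition breaks intervals into many pieces. This is the fragmentation problem of Schwalb and Dechter \cite{SD}.

Isli \cite{Isli} treats the constraints that involve the origin of time as domains, and defines bdArc-Consistency accordingly. His algorithm bdAC-3 adapts Mackworth's AC-3 \cite{Mackworth}. His main result on general TCSPs states that, in $O(mR^3)$ arithmetic operations, it either detects inconsistency or produces an equivalent bdArc-Consistent TCSP. Here $m$ is the number of constraints and $R$ is the range of the network. Applying an optimal generic algorithm \cite{MH,BRYZ} to a discretization of the domains gives $O(mR^2)$. Up to logarithmic factors, this is the best earlier bound that we know.

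We improve this result as follows. Endpoints are integers throughout, and $K$ is the total number of intervals in the input.
\begin{enumerate}
\item For networks in which every variable is bounded (Definition \ref{d:range}), we compute the largest bdArc-Consistent domains deterministically in time $O(\min\{KR,K+mR^{3/2+o(1)}\})$ (Theorem \ref{t:bounded}). The exponent of $R$ thus drops to $3/2+o(1)$ for arbitrary constraints, and to $1$ for constraints with a bounded number of intervals.
\item For arbitrary networks, we detect inconsistency or produce an equivalent bdArc-Consistent network within the same bound, with $R=n(W+1)$, where $W$ is the largest absolute value of an endpoint (Theorem \ref{t:general}). Some change in the definition of the range is necessary here (Example \ref{e:range}).
\item We prove that no deterministic word RAM algorithm can improve the bound $O(mR)$ by a power of $R$, where $R$ bounds the lengths of the domains. This holds with two intervals per constraint, for the mere question whether a domain becomes empty, and for every polynomial relation between $m$ and $R$ (Theorem \ref{t:lower}). No unproved hypothesis is used.
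\end{enumerate}
For bounded networks, the same method gives a faster path-consistency algorithm (Corollary \ref{c:pc}) and an incremental algorithm (Corollary \ref{c:inc}).

\subsection{Relevance to Artificial Intelligence}
The constraints of a job shop TCSP have at most two intervals. For these networks we obtain the bound $O(mR)$, which \cite{Isli} gives for convex constraints only. Our main tool maintains a sumset under deletions (Lemma \ref{l:dec}), and is not specific to time: it also tracks the supports of a constraint $x+y=z$ on finite integer domains.

\subsection{Outline of the paper}
Section \ref{s:mot} explains where the earlier bounds lose, and Section \ref{s:back} gives the definitions. Section \ref{s:alg} presents the algorithm for bounded networks, and Section \ref{s:unb} removes the restriction. Section \ref{s:low} proves the lower bound. Section \ref{s:rel} discusses earlier work and treats path-consistency. Section \ref{s:inc} gives the incremental version, and Section \ref{s:sum} concludes.

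\section{Main motivation}\label{s:mot}
A domain can shrink $\Theta(R)$ times, and bdAC-3 recomputes a composition at cost $O(R^2)$ after each change. Fast convolution reduces the cost of one composition to nearly $R$, but the total remains quadratic. Counting supports, as AC-4 does, is also quadratic, since a constraint can allow $\Theta(R^2)$ pairs of values.

A faster algorithm must therefore neither recompute after each change nor visit all allowed pairs. Ours recomputes after every $\sqrt R$ deletions. Between two recomputations, each value watches one support. The difficulty is to choose these supports, deterministically and in almost linear time, so that no sequence of deletions can destroy too many of them.

\section{Temporal Constraint Satisfaction Problems}\label{s:back}
\begin{definition}[TCSP \cite{DMP}]
A TCSP $P$ has real variables $X_0,\ldots,X_n$ and $m$ constraints $X_j-X_i\in P_{ij}$, at most one for each pair of variables. The label $P_{ij}$ is a nonempty finite union of intervals, which may be open, closed, half-open or unbounded. We put $P_{ji}=-P_{ij}$, and $P_{ij}=\mathbb R$ for unconstrained pairs. The set $P_{0i}$ is the binarized domain of $X_i$.
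\end{definition}
Solutions are normalized by $X_0=0$. We assume that every variable occurs in a constraint and that the time unit makes all finite endpoints integers. A constraint $e$ is given by the sorted list of its $k_e$ maximal intervals, and $K=\sum_e k_e$. We write $W$ for the largest absolute value of a finite endpoint, or $0$ if there is none. Composition is $S\otimes T=\{s+t:s\in S,t\in T\}$; for sets of integers we write $S+T$.

\begin{definition}[closure]
A family of sets $D_i\subseteq P_{0i}$, $1\le i\le n$, is supported if $D_i\subseteq D_j\otimes P_{ji}$ for all distinct $i,j\ge1$. A support of $x\in D_i$ in $D_j$ is a $y\in D_j$ with $x-y\in P_{ji}$. The network is bdArc-Consistent \cite{Isli} if its binarized domains form a supported family. The closure $D^*$ of $P$ is the componentwise union of all supported families.
\end{definition}
The closure is itself supported. If one of its sets is empty then all are, and we call it empty. A solution is a supported family of singletons, so replacing the domains by the closure preserves the solutions.

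The distance graph of the convex closure of $P$ has an edge $(i,j)$ of weight $\sup P_{ij}$ whenever this number is finite. Isli's range $rg(P)$ is defined from this graph. We use only the fact that $rg(P)$ is nonnegative and at least the weight of every elementary path.

\begin{definition}[bounded TCSP, range]\label{d:range}
$P$ is bounded if this graph has paths from $X_0$ to every variable and from every variable to $X_0$. An integer $R\ge2$ is a range for a bounded $P$ if $R\ge rg(P)$, or if every binarized domain lies in an interval of length $R$.
\end{definition}

Two points in the analysis of \cite{Isli} need correction for nonconvex networks. They explain the form of our statements.
\begin{example}
To ensure termination, bdAC-3 empties a revised domain whose lower bound exceeds $-\mbox{path-lb}(P)$, a number that is $0$ when the graph has no negative edge. Take $P_{01}=\{0\}$, $P_{02}=[0,5]$ and $P_{12}=(-\infty,-1]\cup[1,\infty)$. Revision gives $P_{02}=[1,5]$, which is then emptied, although $(0,0,1)$ is a solution. We do not use this test.
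\end{example}
\begin{example}\label{e:range}
Take $P_{01}=\{0\}$ and $P_{i,i+1}=\{0,2^i\}\cup[2^n,\infty)$ for $1\le i<n$. All edges have weight $0$, and $rg(P)=0$. Yet both in the closure and in the set of solutions, the values of $X_n$ below $2^n$ are the $2^{n-1}$ even integers $0,2,\ldots,2^n-2$. For unbounded networks, the size of the output is therefore not polynomial in the input size and $rg(P)$.
\end{example}

Our machine is the word RAM, with a fixed finite set of instructions: loads, stores, conditional jumps, and word operations computable in polynomial time, including the usual arithmetic. An algorithm must work for every word length above some constant multiple of $\log(K+W+R)$. Two integer sequences of length $L\le N^{O(1)}$, with entries of size $N^{O(1)}$, can be convolved exactly in deterministic time $L(\log N)^{O(1)}$ by fast integer multiplication \cite{SS}. Logarithms are in base $2$, and $[N]=\{0,\ldots,N-1\}$.

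\section{A binarized-domains arc-consistency algorithm for bounded TCSPs}\label{s:alg}
Let $A,C\subseteq[N]$ undergo deletions. To \emph{maintain} $A+C$ is to compute it initially and to report, after each deletion and before the next one is known, the elements that have left it. By translation, everything below applies to sets contained in any two intervals of $N$ integers.

\subsection{Constraints with few intervals}
\begin{lemma}\label{l:few}
If $C$ is a fixed union of $k\ge1$ integer intervals, $A+C$ can be maintained under deletions from $A$ in total time $O(kN)$.
\end{lemma}
\pf Keep $A$ in a sorted doubly linked list with sentinels $\pm\infty$. For each $x$, keep the number of intervals $[l,u]$ of $C$ with $x\in A+[l,u]$. Suppose that $a$ is deleted and that its neighbours are $p<a<s$. An element $x$ leaves $A+[l,u]$ exactly when $[x-u,x-l]$ contains $a$ but neither $p$ nor $s$, that is, when
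\[
\max(a+l,p+u+1)\le x\le\min(a+u,s+l-1).
\]
Decrement these counters and report those that reach zero. Each pair $(x,[l,u])$ is handled at most once, and the other work is $O(k)$ per deletion. To initialize, start from $A=[N]$ and delete the missing elements. \cqfd

\subsection{Arbitrary constraints}
We regard $A$, $C$ and $A+C$ as three disjoint sets of vertices. A \emph{witness} of $x\in A+C$ is a triple $(a,c,x)$ with $a\in A$, $c\in C$ and $a+c=x$. Let $d(x)$ be the number of witnesses of $x$. For a vertex $v$ of $A$ or $C$, put
\[
\lambda(v)=\sum_{\text{witnesses }(a,c,x)\text{ containing }v}\frac1{d(x)}.
\]
If every $x$ chose a witness uniformly at random, $v$ would be used $\lambda(v)$ times on average. The next lemma nearly achieves these loads for all $v$ at once, without randomness.

\begin{lemma}[balanced witnesses]\label{l:bal}
In deterministic time $N^{1+o(1)}$ one can choose a witness for each $x\in A+C$ so that every vertex $v$ of $A$ or $C$ lies in at most $N^{o(1)}(1+\lambda(v))$ chosen witnesses.
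\end{lemma}
\pf We may assume that $N$ is large. Compute all $d(x)$ by one convolution. We treat separately the $O(\log N)$ classes $\{x:\Delta\le d(x)<2\Delta\}$, where $\Delta$ is a power of two. A class is treated in rounds. In a round, let $V\ne\emptyset$ be the set of its elements that have no chosen witness yet, and let $E$ be the set of all their witnesses. Then $|E|\ge\Delta|V|$. The set $E$ is never listed.

For $F\subseteq E$, let $\deg_F(v)$ be the number of triples of $F$ that contain $v$. For $v$ in $A$ or $C$, let $b(v)$ be the least of $1,2,4,\ldots$ that is at least $\deg_E(v)/\Delta$. Since $\deg_E(v)\le2\Delta\lambda(v)$, we have
\begin{equation}\label{q:cap}
b(v)\le1+4\lambda(v).
\end{equation}
For $v\in V$, put $b(v)=1$. Define
\[
\Phi(F)=\sum_v\frac{\deg_F(v)(\deg_F(v)-1)}{b(v)}
=\sum_{f\in F}\ \sum_{v\in f}\frac{\deg_F(v)-1}{b(v)}.
\]
The second expression gives $\Phi(E)\le(\Delta+\Delta+2\Delta)|E|=4\Delta|E|$. We look for a large $F$ with $\Phi(F)\le|F|/2$.

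\medskip\noindent\emph{Step 1: sets whose degrees are easy to compute.}
For odd $q$, let
\[
E(q,\sigma)=\{(a,c,x)\in E: a-c\equiv\sigma\pmod q\}.
\]
In such a triple, $a\equiv r$ implies $c\equiv r-\sigma$ and $x\equiv2r-\sigma$. As $r$ runs over the residues, each of these three expressions takes every residue once. So $E(q,\sigma)$ splits into $q$ vertex-disjoint parts. Each part consists of all solutions of $a+c=x$ in one residue class of $A$, one of $C$ and one of $V$. After subtracting offsets and dividing by $q$, its degrees are given by three convolutions of length $O(1+N/q)$. A fourth gives, for each $x$, the sum of the elements $a$ in its triples, which identifies the triple when $x$ has degree one. Thus all degrees, the size of $E(q,\sigma)$ and its value of $\Phi$ are found in time $(N+q)(\log N)^{O(1)}$, for $q\le N^{O(1)}$. The arithmetic is exact, as the denominators are powers of two below $2N$. The case $q=1$ gives the numbers $b(v)$.

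\medskip\noindent\emph{Step 2: thinning.}
Put $\ell=\lceil\log(2N)\rceil$, $Z=2^{\lceil\sqrt\ell\rceil}$ and $\gamma=Z/(2\ell^2)$. Start from $F=E(1,0)=E$. While $\Phi(F)>|F|/2$, we replace $F=E(q,\sigma)$ by a subset $F'=E(qp,\sigma')$, where $p\in(Z,2Z]$ is a prime not dividing $q$, such that
\begin{equation}\label{q:thin}
|F'|\ge\frac{|F|}{4Z},\qquad \frac{\Phi(F')}{|F'|}\le\frac1\gamma\cdot\frac{\Phi(F)}{|F|}.
\end{equation}
An $s$-th replacement is needed only if $\gamma^{s-1}<8\Delta$, so $s=O(\sqrt\ell)$. By the prime number theorem, at least $Z/\ell$ primes are therefore available each time.

We show that $F'$ exists. For an available $p$, partition $F$ into sets $F_{p,r}$ according to the residue $r$ of $a-c$ modulo $p$. They have the required form by the Chinese remainder theorem. Now $\Phi(F)$ is a weighted count of the ordered pairs of distinct triples that share a vertex. The two values of $a-c$ in such a pair differ by a nonzero integer of absolute value less than $2N$, which has at most $\ell$ prime divisors. Hence
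\[
\sum_p\sum_r\Phi(F_{p,r})\le\ell\,\Phi(F),
\]
and some $p$ has $\sum_r\Phi(F_{p,r})\le\ell^2\Phi(F)/Z$. For this $p$, the sets of size at least $|F|/(2p)$ together contain at least half of $F$. One of them thus has $\Phi(F_{p,r})/|F_{p,r}|\le(2\ell^2/Z)\Phi(F)/|F|$, and it satisfies (\ref{q:thin}). We find it by trying all $O(Z^2)$ pairs $(p,r)$ with Step 1.

If the loop makes $s$ replacements, then
\[
(4Z)^s=\gamma^s(8\ell^2)^s\le8\Delta\gamma(8\ell^2)^s\le\Delta\eta,
\quad\text{where }\eta=2^{O(\sqrt\ell\log\ell)}=N^{o(1)}.
\]
All the moduli tried are at most $\Delta\eta\le N\eta$, so the loop takes time $N^{1+o(1)}$. The final set has $|F|\ge|E|/(\Delta\eta)\ge|V|/\eta$.

\medskip\noindent\emph{Step 3: choosing.}
Since $\Phi(F)\le|F|/2$, at least half of the triples $f\in F$ satisfy $\sum_{v\in f}(\deg_F(v)-1)/b(v)<1$. For these,
\[
\deg_F(x)=1,\qquad\deg_F(a)\le b(a),\qquad\deg_F(c)\le b(c).
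\]
Choose all triples of $F$ with these three properties; Step 1 finds them. This serves at least $|V|/(2\eta)$ elements of $V$ and uses each $v$ at most $b(v)$ times. The class is exhausted after $O(\eta\log N)$ rounds, and (\ref{q:cap}) gives the bound on the loads. \cqfd

\begin{lemma}\label{l:dec}
$A+C$ can be maintained deterministically, under deletions from both $A$ and $C$, in total time $N^{3/2+o(1)}$.
\end{lemma}
\pf Divide the deletions into $O(\sqrt N)$ phases of at most $B=\lceil\sqrt N\rceil$ deletions. At the start of a phase, compute the counts $d(x)$ and apply Lemma \ref{l:bal} to the current sets. For each vertex of $A$ or $C$, list the chosen witnesses that contain it. Over all phases this takes time $N^{3/2+o(1)}$.

As long as its chosen witness is intact, $x$ stays in $A+C$ and needs no work. When that witness is destroyed, $x$ becomes \emph{active} for the rest of the phase. We then compute its current number of witnesses from $d(x)$: for each vertex $v$ deleted in the phase, subtract one if the partner $x-v$ was in the other set when $v$ was deleted. With time stamps, each test takes constant time. Every later deletion of the phase updates the count in the same way, and $x$ is reported when its count is zero. An activation therefore costs $O(B)$ in all.

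It remains to count the activations. In one phase there are at most
\[
N^{o(1)}\sum_{v\text{ deleted in the phase}}(1+\lambda(v)),
\]
with $\lambda$ taken at the start of the phase. Let $d'(x)$ be the count at its end. A destroyed witness contains at most two deleted vertices, so
\[
\sum_{v\text{ deleted in the phase}}\lambda(v)\le2\sum_x\frac{d(x)-d'(x)}{d(x)}
\le2\sum_x\ \sum_{d'(x)<i\le d(x)}\frac1i.
\]
For a fixed $x$, the ranges of $i$ in different phases are disjoint subsets of $\{1,\ldots,N\}$. The right-hand sides thus add up to $O(N\log N)$. There are at most $2N$ deletions, hence $N^{1+o(1)}$ activations. \cqfd

\subsection{The algorithm and its computational analysis}
A \emph{cell} is a point $\{a\}$, with code $2a$, or an interval $(a,a+1)$, with code $2a+1$, where $a$ is an integer. For a union of cells $S$, let $\widehat S$ be its set of codes. Let $\widehat S^{+}$ be $\widehat S$ together with the two neighbours of each of its odd elements. The sum of the cells with codes $u$ and $v$ is the cell $u+v$, unless both are odd, in which case it consists of the cells $u+v-1$, $u+v$ and $u+v+1$. Hence
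\begin{equation}\label{q:cells}
\widehat{S\otimes T}=(\widehat S_{\rm even}+\widehat T)\cup(\widehat S_{\rm odd}+\widehat T^{+}).
\end{equation}
If $T$ has $k$ intervals, then $\widehat T$ and $\widehat T^+$ are unions of at most $k$ integer intervals. Deleting a cell of $S$ or $T$ causes $O(1)$ deletions from the four sets on the right. So, for $S$ and $T$ of diameter $O(R)$, we can maintain $S\otimes T$:
\begin{enumerate}
\item in total time $O(kR)$ if $T$ is fixed, by Lemma \ref{l:few};
\item in total time $R^{3/2+o(1)}$ if both sets lose cells, by Lemma \ref{l:dec}.
\end{enumerate}
The algorithm bdAC-S (S for sumset) of Figure \ref{f:alg} uses the cheaper method for each constraint.

\begin{figure}[ht]
\begin{enumerate}
\item[]{\bf procedure} bdAC-S$(P)$
\item Find intervals $I_i\supseteq D_i^*$ of length $O(R)$, and set $D_i=P_{0i}\cap I_i$.
\item For each constrained ordered pair $(j,i)$ with $i,j\ge1$, start maintaining $M_{ji}=D_j\otimes(P_{ji}\cap(I_i-I_j))$.
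\item For each $i$, mark and enqueue the cells of $D_i$ that lie outside some $M_{ji}$.
\item While the queue is not empty, remove a cell from it and delete that cell from its domain $D_j$. Whenever an unmarked cell of some $D_i$ leaves $M_{ji}$ as a result, mark it and enqueue it.
\item If some $D_i$ is empty, return the empty closure. Otherwise return $(D_i)$.
\end{enumerate}
\caption{The algorithm bdAC-S.}\label{f:alg}
\end{figure}

\begin{theorem}\label{t:bounded}
Let $P$ be a bounded TCSP with integer endpoints, and let $R$ be a range for $P$. The algorithm bdAC-S computes the closure of $P$ in deterministic time
\begin{equation}\label{q:time}
O\Bigl(K+R\sum_e\min\{k_e,R^{1/2+o(1)}\}\Bigr).
\end{equation}
This is $O(\min\{KR,K+mR^{3/2+o(1)}\})$.
\end{theorem}
\pf Line 1 is immediate if the domains lie in intervals of length $R$. Otherwise $R\ge rg(P)$. Two graph searches then give, for every $i$, an elementary path from $X_0$ to $X_i$ and one from $X_i$ to $X_0$, of weights $u_i,l_i\le R$. Put $D_0^*=\{0\}$. If the closure is not empty, then
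\[
\sup D_j^*\le\sup D_i^*+\sup P_{ij}\ \ (j\ge1),\qquad
\inf D_i^*\ge\inf D_j^*-\sup P_{ij}\ \ (i\ge1).
\]
Applying these inequalities along the paths shows that $I_i=[-l_i,u_i]$ contains $D_i^*$. If some $I_i$ is empty, so is the closure, and we stop.

The truncation in line 2 does not change $(D_j\otimes P_{ji})\cap I_i$. By induction, no cell that meets the closure is ever marked: as long as $D_j^*\subseteq D_j$, we have $D_i^*\subseteq M_{ji}$. So the closure is empty if some $D_i$ becomes empty. Otherwise, at termination $D_i\subseteq M_{ji}$ for all constrained pairs, and the unconstrained pairs need only nonempty domains. The family $(D_i)$ is then supported and contains the closure, so it is the closure.

Reading the input and line 1 cost $O(K+nR)$, with $n=O(m)$. Each cell of each domain is enqueued at most once. The remaining work is that of maintaining the sets $M_{ji}$, which gives (\ref{q:time}). \cqfd

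\section{Unbounded domains: a reduction to the bounded case}\label{s:unb}
On unbounded domains, propagation may run forever \cite{Isli}. We show that the closure of a consistent network is nevertheless determined by a finite window. Put $\Lambda=n(W+1)$. We use repeatedly that a label with one element greater than $W$ contains $(W,\infty)$, and the symmetric fact for $(-\infty,-W)$.

\begin{lemma}\label{l:tail}
Let $P$ be consistent.
\begin{enumerate}
\item $P$ has a solution $s$ with $|s_i-s_j|\le\Lambda$ for all $0\le i,j\le n$.
\item If $\sup D_i^*>\Lambda$, then every $y\ge3\Lambda$ is the value of $X_i$ in a solution whose values all lie in $[-\Lambda,y+\Lambda]$. The symmetric statement holds if $\inf D_i^*<-\Lambda$.
\end{enumerate}
\end{lemma}
\pf (1) Sort the $n+1$ values of a solution, and shrink to $W+1$ every longer gap between consecutive values. Each difference is unchanged, or keeps its sign and remains greater than $W$ in absolute value. Then translate so that $s_0=0$.

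(2) Put $\mu_j=\sup D_j^*$, with $D_0^*=\{0\}$. Neither $\mu_0$ nor $\mu_i$ lies in $(0,\Lambda]$. Cut this interval into $n$ pieces of length $W+1$. One piece $(\theta,\theta+W+1]$ contains no $\mu_j$. Let $U=\{j:\mu_j>\theta+W+1\}$, so that $i\in U$ and $0\notin U$.

Let $u\in U$ and $j\notin U$. Some $x\in D_u^*$ exceeds $\theta+W+1$. It has a support in $D_j^*$, also when $j=0$, and this support is at most $\theta$. Hence $P_{ju}\supseteq(W,\infty)$. Now add $y-s_i\ge2\Lambda$ to every $s_u$ with $u\in U$. Differences inside $U$ and inside its complement are unchanged. The differences $s_u-s_j$ across become at least $\Lambda>W$. The result is a solution with $X_i=y$, and its values lie in the stated interval. \cqfd

\begin{theorem}\label{t:general}
Let $P$ be any TCSP with integer endpoints, and let $R\ge\max\{2,n(W+1)\}$. In deterministic time (\ref{q:time}) one can either report correctly that $P$ is inconsistent, or reduce its binarized domains to obtain an equivalent bdArc-Consistent TCSP. If $P$ is consistent, the new domains are its closure.
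\end{theorem}
\pf Intersect all the domains with $[-5\Lambda,5\Lambda]$, and compute the closure $D'$ of this network by Theorem \ref{t:bounded}. Let $J=[-3\Lambda,3\Lambda]$. Form $E_i$ from $D_i'\cap J$ by adding $(3\Lambda,\infty)$ if $3\Lambda\in D_i'$, and $(-\infty,-3\Lambda)$ if $-3\Lambda\in D_i'$. Since $3\Lambda>W$, we have $E_i\subseteq P_{0i}$. Return $(E_i)$ if it is a supported family of nonempty sets, and report inconsistency otherwise.

This test fits in the time bound. All finite endpoints of $E_i$ and of $E_j\otimes P_{ji}$ have absolute value less than $4\Lambda$, so it suffices to test the inclusion on $[-4\Lambda,4\Lambda]$. If a point of this interval has a support in $E_j$ beyond $\pm5\Lambda$, then $\pm5\Lambda$ is also a support. So we need one composition of sets of diameter $O(R)$ for each constrained ordered pair.

If $P$ is inconsistent, either answer is correct. Suppose that $P$ is consistent. We prove that $E=D^*$, which finishes the proof.

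Clearly $D'_i\subseteq D_i^*$. We claim that the sets $(D_i^*\cap J)\cup D_i'$ form a supported family. The elements of $D_i'$ have supports in $D_j'$. Let $x\in D_i^*\cap J$, with a support $y\in D_j^*$. If $y\in J$ there is nothing to prove, so by symmetry assume $y>3\Lambda$. Then $y'=\min(y,4\Lambda)$ also satisfies $x-y'\in P_{ji}$, because $4\Lambda-x>W$. By Lemma \ref{l:tail}, $y'$ is the value of $X_j$ in a solution contained in $[-\Lambda,5\Lambda]$. Hence $y'\in D_j'$, and the claim holds.

By maximality of $D'$, we get $D_i^*\cap J=D_i'\cap J$. Lemma \ref{l:tail} also shows that $D_i^*$ either contains $[3\Lambda,\infty)$ or is disjoint from it, and likewise for $(-\infty,-3\Lambda]$. Therefore $E_i=D_i^*$. \cqfd

\section{Two intervals per constraint: an unconditional lower bound}\label{s:low}
We show that arc-consistency can simulate about $mR$ steps of a word RAM, and then diagonalize. The simulation passes through the following Horn programs.

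\begin{definition}[shift program]
A shift program over $[N]$ has unary predicates, facts of the form $A(0)$, and rules
\[
H(t)\leftarrow A_1(t+a_1)\wedge\cdots\wedge A_k(t+a_k),
\]
with $k\ge1$ and integer constants $|a_i|<N$. A rule applies to every $t$ for which all its arguments lie in $[N]$. A distinguished predicate $G$ occurs only in heads of rules. The program succeeds if $G(0)$ is derivable. Its size is the number of occurrences of predicates in it.
\end{definition}

\subsection{From machines to shift programs}
The next proof follows the simulation of RAMs by cyclic circuits of Heath, Kolesnikov and Ostrovsky \cite{HKO} and Heath \cite{Heath}. Memory is made read-once, and requests are routed one at a time through a permutation network. We give the construction because we need it in a very succinct form, with all connections given by translations.

\begin{lemma}\label{l:ram}
Given a word RAM program $e$, an input $z$ and an integer $h\ge|e|+|z|$, one can construct in time $\poly(h)$ a shift program over $[N]$, with $N=2^L$ and $2^h\le N\le2^h\poly(h)$, that succeeds if and only if $e$, run with word length $h^2$, accepts $z$ within $2^h$ steps. The polynomials do not depend on $e$.
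\end{lemma}
\pf \emph{Step 1: read-once memory.} We construct a power of two $T$ with $2^h\le T\le2^h\poly(h)$, a string $s_0$, and Boolean circuits $\varphi,\psi$ of size $\poly(h)$. They define states $s_t$ of $\poly(h)$ bits and addresses $r_t$ by
\[
r_t=\psi(s_t)\ \ (t<T),\qquad s_{t+1}=\varphi(s_t,s_{r_t})\ \ (t+1<T),\qquad s_p=0\ \ (p\ge T).
\]
The addresses will be pairwise distinct, with $r_t\le t$ or $r_t=T+t$. The first bit of $s_{T-1}$ will be $1$ exactly when $e$ accepts in time.

Represent the memory by a binary trie of depth $h^2$. A node holds two pointers or a word, and a null pointer stands for a subtree of zeros. A state contains $t$, an instruction count, the registers and program counter of $e$, the root pointer, a buffer for one branch of the trie, control information, and a field for one node. A pointer to a node is the time at which that node was written in this field.

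To load or store a word, read the nodes of its branch into the buffer, one per step. Then write fresh copies of them from the leaf upwards, and update the root pointer. The nodes just read are no longer in the trie, so they are never read again. A step that needs no node uses the address $T+t$. The simulation first stores $z$, then executes at most $2^h$ instructions at $O(h^2)$ steps each, and then idles. Each step is computable in time $\poly(h)$, which gives the circuits. Put $N=2T=2^L$.

\medskip\noindent\emph{Step 2: routing.} We compute the states with arrays indexed by $[N]$. An entry is either undefined or a string of $\poly(h)$ bits. Initially only some entries at index $0$ are defined. An assignment has the form
\[
V(p):=f(U_1(p+a_1),\ldots,U_k(p+a_k)),
\]
where the $a_i$ are constants and $f$ is a partial function given by a circuit. It is executed at every $p$ for which all indices are in $[N]$, all arguments are defined, and $f$ is defined on them. The array given by $\mathit{Pos}(0)=0$ and $\mathit{Pos}(p):=\mathit{Pos}(p-1)+1$ makes $p$ available as an argument.

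A \emph{$j$-block} is an interval of $2^{L-j}$ indices that starts at a multiple of $2^{L-j}$. Let $\beta_j(r)$ be the bit of $r$ of weight $2^{L-j-1}$. We use the following $O(L^2)$ assignments, for $0\le i,j<L$ and $b,\delta\in\{0,1\}$.
\begin{enumerate}
\item $S(0)=s_0$, and $S(p):=0$ for $p\ge T$. For $t<T$, $Q_0(t):=\psi(S(t))$. For $t+1<T$, $S(t+1):=\varphi(S(t),\overline Q_0(t))$.
\item $C_j(p):=(0,0)$ if $p$ starts a $j$-block. Otherwise $C_j(p)$ is the pair $C_j(p-1)$ with component $\beta_j(Q_j(p-1))$ increased by one.
\item If $Q_j(p)=r$, $\beta_j(r)=b$ and $C_j(p)=(n_0,n_1)$, then $E_{j,b,0}(p):=(r,n_{1-b})$.
\item If $E_{j,b,i}(p)=(r,d)$ and the bit of $d$ of weight $2^i$ is $\delta$, then $E_{j,b,i+1}(p-\delta2^i):=(r,d)$.
\item If $E_{j,b,L}(p)=(r,d)$, then $Q_{j+1}(p+b2^{L-j-1}):=r$.
\item Each assignment in items 3--5 moves a request from an entry $U(p)$ to an entry $V(p+a)$ under some condition. Under the same condition, the reply moves back: $\overline U(p):=\overline V(p+a)$. Finally, $\overline Q_L(p):=S(p)$ if $Q_L(p)$ is defined.
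\end{enumerate}

We describe the intended contents of the arrays. Let $\rho_j(t)$ be the number of $t'<t$ such that $r_{t'}$ lies in the $j$-block of $r_t$. Let $\pi_j(t)$ be the first index of that block plus $\rho_j(t)$. The addresses are distinct, so $\pi_j(t)$ lies in the block. Thus the requests of a block occupy an initial segment of it, in order of time. Moreover $\pi_0(t)=t$ and $\pi_L(t)=r_t$.

Put $b=\beta_j(r_t)$ and $d=\rho_j(t)-\rho_{j+1}(t)$. This $d$ is the number of earlier requests of the block that have the other bit. The \emph{route} of request $t$ consists of the entries $Q_j(\pi_j(t))$, which hold $r_t$, and the entries
\[
E_{j,b,i}\bigl(\pi_j(t)-(d\bmod2^i)\bigr),\qquad0\le i\le L,
\]
which hold $(r_t,d)$. These indices stay in the block, and $\pi_j(t)-d+b2^{L-j-1}=\pi_{j+1}(t)$.

Distinct routes are disjoint. Indeed, $\pi_j$ is injective. If $t<t'$ have the same $j$-block and the same bit $b$, then their shifts satisfy $d\le d'$, and
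\[
\pi_j(t')-\pi_j(t)>d'-d\ge(d'\bmod2^i)-(d\bmod2^i).
\]

The intended value of $S(p)$ is $s_p$, and that of every barred entry on route $t$ is $s_{r_t}$. The entry $C_j(p)$ is intended to be defined when all earlier indices of its block are occupied in $Q_j$, and to count the bits $\beta_j$ found there. All other entries, apart from $\mathit{Pos}$, are intended to stay undefined.

Every assignment applied to intended values produces an intended value, so no other value is ever written. Conversely, suppose that $S(0),\ldots,S(t)$ and the routes before $t$ have been written. Route $t$ needs only counters that depend on earlier routes, so it is written. The entry $S(r_t)$ is available because $r_t\le t$ or $r_t\ge T$. The reply therefore returns, and $S(t+1)$ is written if $t+1<T$. By induction, $S(T-1)=s_{T-1}$ is written.

\medskip\noindent\emph{Step 3: Horn rules.} Write each $f$ as a circuit of NOT and AND gates, with an extra output that says whether $f$ is defined. Make this output depend syntactically on every input. For each bit of each array, and for each gate, introduce two predicates meaning ``is $0$'' and ``is $1$''. An input gate copies an array bit with the appropriate shift. Any other gate has one rule for each row of its truth table. An output bit is copied to the target array under the additional premise that the extra output is $1$. The initial entries are facts.

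These rules can perform every assignment of Step 2. They derive no other array bit, because the intended contents, extended to the gates all of whose inputs have values, form a model. Finally add $G(t)\leftarrow A(t+T-1)$, where $A$ says that the first bit of $S$ is $1$. \cqfd

\subsection{From shift programs to TCSPs}
Call a TCSP \emph{$R$-simple} if each binarized domain is a closed interval in $[0,R]$, each other constraint is a union of at most two closed intervals in $[-R,R]$, and all endpoints are integers.

\begin{lemma}\label{l:tcsp}
From a shift program of size $\sigma$ over $[N]$, $N\ge2$, one can construct in time $O(\sigma)$ two $520N$-simple TCSPs, with $O(\sigma)$ constraints each, such that:
\begin{enumerate}
\item the first is consistent, and $0$ is absent from its closure at a designated variable if and only if the program succeeds;
\item the second has an empty closure if and only if the program succeeds.
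\end{enumerate}
\end{lemma}
\pf \emph{Step 1: normal form.} For $a=0$ and for each shift $a$ in the program, add a predicate $J_a$ whose facts are the interval $\{t\in[N]:t+a\in[N]\}$. Replace each premise $A(t+a)$ by $A'(t)$, where $A'$ is fresh and $A'(t)\leftarrow A(t+a)\wedge J_a(t)$. Split long conjunctions with fresh predicates, and pad single premises with $J_0(t)$. Every rule now has the form
\[
H(t)\leftarrow A(t+a)\wedge B(t),
\]
where $H,A,B$ are distinct, and $B(t)$ is derivable only if $t+a\in[N]$.

\medskip\noindent\emph{Step 2: the network.} Deriving $A(t)$ will correspond to deleting $t$ from the domain of a variable $X_A$. Its domain is $[0,N-1]\cup\{2N\}$, with $(l-1,u+1)$ removed if the facts of $A$ are $l,\ldots,u$. Each rule gets its own variable $Y$, with domain $[0,N-1]\cup[10N,11N-1]\cup\{20N\}$, and three constraints:
\begin{align*}
Y-X_A&\in\{-a\}\cup[2N,20N],\\
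Y-X_B&\in[-2N,N]\cup\{10N\}\cup[18N,20N],\\
Y-X_H&\in[-2N,-N-1]\cup\{0\}\cup[8N,9N-1]\cup\{10N\}\cup\{18N\}.
\end{align*}
For values in the domains and $t\in[N]$, they have the following effects.
\begin{enumerate}
\item[(a)] $Y=t$ is compatible with no value of $X_A$ other than $t+a$. The values $Y\ge10N$ are compatible with all values of $X_A$.
\item[(b)] $Y=10N+t$ is compatible with no value of $X_B$ other than $t$. The values $Y<N$ and $Y=20N$ are compatible with all values of $X_B$.
\item[(c)] $X_H=t$ is compatible exactly with $Y=t$ and $Y=10N+t$. The value $X_H=2N$ is compatible with all values of $Y$.
\end{enumerate}
Setting every $X_A$ to $2N$ and every $Y$ to $20N$ gives a solution.

By induction on derivations, no supported family contains $t$ at $X_H$ if $H(t)$ is derivable. For facts this holds by the choice of domain. For a rule, (a) and (b) exclude $t$ and $10N+t$ at $Y$, and then (c) excludes $t$ at $X_H$.

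Conversely, give each $X_A$ the set $\{t\in[N]:A(t)\text{ is not derivable}\}\cup\{2N\}$. Give the variable $Y$ of a rule the value $20N$, the values $10N+t$ for which $B(t)$ is not derivable, and the values $t\in[N]$ for which $t+a\in[N]$ and $A(t+a)$ is not derivable. If $H(t)$ is not derivable, then either $B(t)$ is not derivable, or $t+a\in[N]$ and $A(t+a)$ is not derivable. So $X_H=t$ has a support at $Y$. All other supports are read off from (a)--(c), and the family is supported. This proves (1), with designated variable $X_G$.

For (2), add variables $Z_1,Z_2$ with domain $\{0,2N\}$, and require any two of $X_G,Z_1,Z_2$ to differ by $\pm2N$. If $0$ is excluded at $X_G$, then $2N$ is excluded at both $Z_1$ and $Z_2$. Their remaining values are incompatible, so the closure is empty. If $G(0)$ is not derivable, take the family above and give $\{0,2N\}$ to each of $X_G,Z_1,Z_2$. It is supported, because $G$ occurs in no premise.

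\medskip\noindent\emph{Step 3: two intervals.} Put $\Gamma=20N$. Add a variable with domain $\{0\}$, turn each old domain into a constraint with this variable, and give the old variables the domain $[0,\Gamma]$. Each constraint between these variables has a label $I_1\cup\cdots\cup I_k\subseteq[-\Gamma,\Gamma]$ with $k\le5$. Replace it by a path with the labels
\[
\{0\}\cup(4\Gamma+I_1),\quad\ldots,\quad\{0\}\cup(4\Gamma+I_k),\quad\{-4\Gamma\},
\]
whose inner variables are new and have domain $[0,26\Gamma]$.

Consider the total difference along the path. If none of the first $k$ differences is nonzero, it is $-4\Gamma$. If two or more are nonzero, it is at least $2\Gamma$. If exactly one is nonzero, it ranges over the old label. Hence two end values in $[0,\Gamma]$ extend to the path exactly when they satisfy the old constraint, and the inner values then lie in $[0,26\Gamma]$.

By following supports along the paths, a supported family of the new network restricts to one of the old network. Conversely, a nonempty supported family of the old network extends to the new one: on each path, take the inner values of all extensions of compatible pairs of end values. Solutions extend as well. So (1) and (2) are preserved, and $26\Gamma=520N$. \cqfd

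\subsection{The lower bound}
\begin{theorem}\label{t:lower}
There is a constant $c$ such that the following holds for all rational $\alpha\ge0$ and all $\varepsilon>0$. No deterministic word RAM algorithm, given $R$ and an $R$-simple TCSP with $m\le R^\alpha(\log R)^c$ constraints, decides in time $O(R^{1+\alpha-\varepsilon})$ whether the closure is empty. The same holds for deciding, on consistent TCSPs of this kind, whether $0$ belongs to the closure at a given variable.
\end{theorem}
\pf Suppose that such an algorithm exists; we may assume $\varepsilon<1$. Given $e,z,h$, construct the shift program of Lemma \ref{l:ram} over $[N]$, $N=2^L$. Put $N'=2^{\lceil L/(1+\alpha)\rceil}$ and $g=N/N'$, so that $g\le(N')^\alpha$.

Fold the program onto $[N']$ by writing $A_r(t)$ for $A(gt+r)$, $r\in[g]$. Each rule becomes $g$ rules. In the one with head $H_r(t)$, a premise with predicate $A$ and shift $a$ becomes
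\[
A_{(r+a)\bmod g}\bigl(t+\lfloor(r+a)/g\rfloor\bigr).
\]
Discard rules that apply to no $t$, and take $G_0$ as the goal. The folded program has size $g\,\poly(h)$ and succeeds exactly when the original does.

Apply Lemma \ref{l:tcsp}, with $R=520N'$. We get $m\le R^\alpha\poly(h)$, for a polynomial that does not depend on $e$ or $\alpha$. Since $\log R\ge h/(1+\alpha)$, there is an absolute constant $c$ with $m\le R^\alpha(\log R)^c$ for all large $h$. Building the network and running the supposed algorithm takes time
\[
N^{\alpha/(1+\alpha)}\poly(h)+O\bigl(N^{1-\varepsilon/(1+\alpha)}\bigr)=o(2^h),
\]
and needs words of $O(h)$ bits. It tells us whether $e$ accepts $z$ within $2^h$ steps with word length $h^2$.

Let $e_0$ be the program which, on input $z=(e,h)$ with $h$ in binary, carries out this computation for $e,z,h$ and accepts exactly when the answer is no. For large $h$ we have $h\ge|e_0|+|(e_0,h)|$, word length $h^2$ suffices, and $e_0$ halts on $(e_0,h)$ within $2^h$ steps. It then accepts this input if and only if it does not, a contradiction. \cqfd

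On the same instances, bdAC-S takes time $O(mR)=O(R^{1+\alpha}(\log R)^c)$. The exponent $1+\alpha$ is therefore exact. The case $\alpha=0$ excludes every running time of the form $R^{1-\varepsilon}m^{O(1)}$.

\section{Related work and an additional adaptation}\label{s:rel}
\subsection{Arc consistency}
The closest work is Isli's \cite{Isli}, from which we take the problem. For domains of size $d$, the generic algorithms AC-4, AC-6 and AC-2001 take time $O(md^2)$ \cite{MH,B94,BRYZ}. Van Kessel and Quimper \cite{VKQ} use word parallelism to speed up the filtering of sum and distance constraints. AC-5 \cite{VDT} reaches $O(md)$ for special constraints, such as functional and monotonic ones. Lemma \ref{l:few} is an elementary argument in that tradition.

When all constraints are convex, with finite closed labels, Kong, Lee and Li \cite{KLL} compute the closure in time $O(mn)$. When only the domains are disjunctive, Comin and Rizzi \cite{CR} give a fast strongly polynomial consistency test. We do not improve these two results, which do not cover disjunctions between variables.

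Several ingredients of Lemmas \ref{l:bal} and \ref{l:dec} are known. Watching one support is the idea of AC-6 \cite{B94}. Periodic recomputation is standard in dynamic convolution; see Reif and Tate \cite{RT}. Alon and Naor \cite{AN} find witnesses deterministically by gradual thinning, and Chan and Lewenstein \cite{CL} build deterministic hash functions for sumsets one small prime at a time. What we add is the control of the load of every vertex, which makes the count of activations valid for every order of deletions.

\subsection{Lower bounds}
Berkholz \cite{Berkholz} derives unconditional lower bounds for higher levels of consistency from the time hierarchy theorem. For arc-consistency on explicit finite structures, Berkholz and Verbitsky \cite{BV} prove tight bounds for propagation-based algorithms. Theorem \ref{t:lower} applies to all deterministic algorithms, and relies on the succinctness of temporal constraints. Fixed points with binary-coded shifts were already known to be hard: countdown games are EXPTIME-complete \cite{JLS}. The idea behind Lemma \ref{l:ram} is due to \cite{HKO,Heath}, and the final diagonalization is the usual one for RAMs \cite{CRk}.

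\subsection{Path consistency}
A TCSP is path-consistent if $P_{ij}\subseteq P_{ik}\otimes P_{kj}$ for all distinct $i,j,k\in\{0,\ldots,n\}$. Dechter, Meiri and Pearl \cite{DMP} give a bound of $O(n^3R^3)$ arithmetic operations for enforcing this. Counting supports on cells would give $O(n^3R^2)$. Since Lemma \ref{l:dec} allows deletions from both sets, it improves these bounds too.

\begin{corollary}\label{c:pc}
Let $P$ be a bounded TCSP with integer endpoints and range $R$. In deterministic time $O(K+n^3R^{3/2+o(1)})$ one can compute its largest path-consistent refinement with nonempty labels, or find that there is none.
\end{corollary}
\pf The domains of such a refinement form a supported family, so they lie in the intervals $I_i$ of Theorem \ref{t:bounded}. Put $I_0=\{0\}$. The triangles through $X_0$ show that its label on $(i,j)$ lies in $I_j-I_i$. Intersect each $P_{ij}$ with this interval, which has length $O(R)$. Maintain $P_{ik}\otimes P_{kj}$ for every triple by (\ref{q:cells}) and Lemma \ref{l:dec}. Whenever a cell of $P_{ij}$ lies outside this composition, delete it, and delete its negative from $P_{ji}$. By induction, no deleted cell meets the corresponding label of a path-consistent refinement. At the end, either a label is empty or the network is path-consistent. \cqfd

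\section{An incremental version of bdAC-S}\label{s:inc}
Constraints often arrive over time, and \cite{Isli} gives an incremental form of bdAC-3 for this situation. Our subquadratic bound holds for a whole sequence of arrivals.

\begin{corollary}\label{c:inc}
Let $P$ be a bounded TCSP with range $R$, to which constraints on the same variables are added one at a time, all endpoints being integers. The closure can be maintained in total deterministic time $O(K'\log R+m'R^{3/2+o(1)})$. Here $K'$ counts all intervals supplied and $m'$ all pairs ever constrained, including those of $P$.
\end{corollary}
\pf Use Lemma \ref{l:dec} for every constrained pair, starting when the pair is first constrained. Keep the cells of each domain and each truncated label in a balanced search tree. The cells excluded by a new constraint are then found in time $O(\log R)$ per interval supplied and per cell found. Delete them and resume the propagation of Figure \ref{f:alg}, performing line 3 for a newly constrained pair. The closure can only shrink, so the proof of Theorem \ref{t:bounded} applies after each addition. Every structure receives only deletions. \cqfd

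\section{Summary and future work}\label{s:sum}
For TCSPs with integer endpoints, we have lowered the cost of bdArc-Consistency from $O(mR^3)$ to $O(\min\{KR,K+mR^{3/2+o(1)}\})$. The range $R$ can be Isli's for bounded networks, and is $n(W+1)$ in general. With two intervals per constraint and domains of length at most $R$, the resulting bound $O(mR)$ for computing the closure is optimal up to a factor $R^\varepsilon$ on the deterministic word RAM.

We do not know whether the exponent $3/2$ is optimal for constraints with many intervals. Deleting the elements of $A$ in increasing order in Lemma \ref{l:dec} yields the maximum witnesses of a Boolean convolution. A smaller exponent in that lemma would therefore also improve the exponent $3/2$ obtained for this problem by Lingas and Persson \cite{LP}. Lower bounds for randomized algorithms, and the practical behaviour of bdAC-S, remain to be studied.

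\begin{thebibliography}{99}
\bibitem{AN} N. Alon and M. Naor. Derandomization, witnesses for Boolean matrix multiplication and construction of perfect hash functions. \emph{Algorithmica} 16, 1996.
\bibitem{Berkholz} C. Berkholz. Lower bounds for existential pebble games and $k$-consistency tests. \emph{LICS}, 2012.
\bibitem{BV} C. Berkholz and O. Verbitsky. On the speed of constraint propagation and the time complexity of arc consistency testing. arXiv:1303.7077.
\bibitem{B94} C. Bessi\`ere. Arc-consistency and arc-consistency again. \emph{Artificial Intelligence} 65, 1994.
\bibitem{BRYZ} C. Bessi\`ere, J.-C. R\'egin, R. Yap and Y. Zhang. An optimal coarse-grained arc consistency algorithm. \emph{Artificial Intelligence} 165, 2005.
\bibitem{CL} T. M. Chan and M. Lewenstein. Clustered integer 3SUM via additive combinatorics. \emph{STOC}, 2015. arXiv:1502.05204.
\bibitem{CR} C. Comin and R. Rizzi. On restricted disjunctive temporal problems: faster algorithms and tractability frontier. arXiv:1805.02183.
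\bibitem{CRk} S. Cook and R. Reckhow. Time bounded random access machines. \emph{Journal of Computer and System Sciences} 7, 1973.
\bibitem{DMP} R. Dechter, I. Meiri and J. Pearl. Temporal constraint networks. \emph{Artificial Intelligence} 49, 1991.
\bibitem{Heath} D. Heath. Parallel RAM from cyclic circuits. arXiv:2309.05133.
\bibitem{HKO} D. Heath, V. Kolesnikov and R. Ostrovsky. Tri-state circuits: a circuit model that captures RAM. \emph{CRYPTO}, 2023.
\bibitem{Isli} A. Isli. A binarized-domains arc-consistency algorithm for TCSPs: its computational analysis and its use as a filtering procedure in solution search algorithms. arXiv:2002.11508.
\bibitem{JLS} M. Jurdzi\'nski, F. Laroussinie and J. Sproston. Model checking probabilistic timed automata with one or two clocks. \emph{Logical Methods in Computer Science} 4, 2008.
\bibitem{KLL} S. Kong, J. H. Lee and S. Li. Multiagent simple temporal problem: the arc-consistency approach. \emph{AAAI}, 2018. arXiv:1711.08151.
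\bibitem{LP} A. Lingas and M. Persson. Extreme witnesses and their applications. \emph{Algorithmica} 80, 2018.
\bibitem{Mackworth} A. Mackworth. Consistency in networks of relations. \emph{Artificial Intelligence} 8, 1977.
\bibitem{MH} R. Mohr and T. Henderson. Arc and path consistency revisited. \emph{Artificial Intelligence} 28, 1986.
\bibitem{RT} J. Reif and S. Tate. On dynamic algorithms for algebraic problems. \emph{Journal of Algorithms} 22, 1997.
\bibitem{SS} A. Sch\"onhage and V. Strassen. Schnelle Multiplikation gro{\ss}er Zahlen. \emph{Computing} 7, 1971.
\bibitem{SD} E. Schwalb and R. Dechter. Processing disjunctions in temporal constraint networks. \emph{Artificial Intelligence} 93, 1997.
\bibitem{VDT} P. Van Hentenryck, Y. Deville and C.-M. Teng. A generic arc-consistency algorithm and its specializations. \emph{Artificial Intelligence} 57, 1992.
\bibitem{VKQ} P. Van Kessel and C.-G. Quimper. Filtering algorithms based on the word-RAM model. \emph{AAAI}, 2012.
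\end{thebibliography}
\end{document}
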